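# When Does a KAN Certify a Law? Thresholds for Unsupervised Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its unsupervised mode, a Kolmogorov–Arnold network (KAN) looks for a law $\sum_i h_i(x_i)=0$ by learning to accept real data and reject feature-shuffled data. We ask whether success at this task implies that a law exists. We assume only that each pair of features has a joint density with respect to the product of its marginals. Suppose networks accept a fraction $A$ of the real data and a vanishing fraction of the shuffled data. With three features, an exact law then holds on a fraction $4A-3$ of the data. This is optimal: there are data on which networks reach $A=3/4$ although no law holds with positive probability. With $d$ features the guarantee is $1-O(d^2)(1-A)$, and the order $d^2$ is optimal. As the loss tends to zero, the learned activations approach exact relations. It follows that additive functions are closed under convergence in probability, even when the joint distribution is singular.

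| | 3 features | $d$ features |
|---|---|---|
| Score above which a law must exist | $3/4$ | $1-\Theta(d^{-2})$ |
| Fraction of the data that must obey it | $4A-3$ | $1-\Theta(d^2)(1-A)$ |

## 1 Introduction

Much of the appeal of KANs [1] is that a scientist can read a formula off a trained network. Liu et al. take this furthest in their unsupervised mode, which needs no target variable. A $[d,1,1]$ KAN, with its last activation frozen to a Gaussian, is trained to output 1 on real samples and 0 on samples whose features were shuffled independently. The first layer is then read as an equation $\sum_i g_i(x_i)=0$. On knot invariants this recovered several known relations. But if the relation were new, what would entitle us to believe it?

Scaling up a true law gives an excellent classifier. The converse is harder. The Gaussian is bounded, so the loss controls no moment of the activations. As the grid is refined, they can oscillate, live on many scales at once, and fail to converge. A sequence of ever better networks might point to nothing.

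We show that this really happens, and that it stops above a threshold which depends only on the number of features. Earlier stability results for additive equations use second moments [2, 3], a group acting on the samples [4, 5], a density for the full joint distribution [8, 9], or analytic geometry [11, 12]. Our threshold needs none of these.

The idea is that two features with a joint density oscillate independently. Three pairwise independent variables cannot sum to zero more than three quarters of the time unless their medians do. So we decode a law from local medians of the activations. The main work is to find the scale at which those medians are visible.

Section 2 sets up the problem and builds three tools. Section 3 proves that high scores certify laws, and that the activations display them. Section 4 gives the matching counterexamples. Section 5 reviews related work, and Section 6 discusses limitations.

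## 2 Unsupervised KANs

### 2.1 Scores, laws and relations

Let $d\ge3$ and let $X=(X_1,\dots,X_d)$ have distribution $P$ on $\mathbb R^d$, with marginals $P_i$ and $P_{ij}$. Shuffled data have distribution $Q=P_1\otimes\dots\otimes P_d$. A *network* is a tuple $g=(g_1,\dots,g_d)$ of Borel functions $\mathbb R\to\mathbb R$. Put
$$Sg(x)=\sum_i g_i(x_i),\qquad \alpha(g)=\mathbb E_P\,e^{-(Sg)^2/2},\qquad \beta(g)=\mathbb E_Q\,e^{-(Sg)^2/2}.$$
The width of the Gaussian has been absorbed into $g$. The squared loss tends to zero exactly when $\alpha\to1$ and $\beta\to0$. The **score** of the data is
$$A(P)=\lim_{b\downarrow0}\ \sup\{\alpha(g):\beta(g)\le b\}.$$
Splines approximate Borel functions in probability, so spline KANs have the same score.

A **law** is a network $h$ with $Q(Sh=0)=0$, that is, an equation that shuffled data almost never satisfy. Its **coverage** is $P(Sh=0)$. The networks $nh$, $n\to\infty$, show that $A(P)$ is at least the coverage of any law.

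A **relation** of $P$ is a network $h$ with $Sh=0$ $P$-almost surely. Relations form a vector space $\mathcal R(P)$, in which $h_i$ is identified up to $P_i$-null sets.

Our only assumption is that each pair of features has a density:
$$P_{ij}=k_{ij}\cdot(P_i\otimes P_j)\qquad(i\ne j).\tag{AC}$$
This holds if the pairwise mutual informations are finite. It also holds for data with a density on a manifold, if the features are smooth and have pairwise independent gradients almost everywhere. The full distribution $P$ may be singular with respect to $Q$.

We call $P$ *$K$-bounded* if all $k_{ij}\le K$. In that case
$$P(X_j\in B\mid X_i)\le K\,P_j(B)\quad\text{almost surely.}\tag{2.1}$$

Throughout, $C_3=4$ and $C_d=(40d)^2$ for $d\ge4$.

### 2.2 For decoding: medians

Limits of activations can be infinite, so we work in $\overline{\mathbb R}=[-\infty,\infty]$. Call $y\in\overline{\mathbb R}^d$ *balanced* if its entries are finite and sum to zero, or if they include both $+\infty$ and $-\infty$. The balanced vectors form a closed set. It contains every limit of real vectors whose sums tend to zero.

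A random variable $Y$ is *$\theta$-centered at* $m\in\mathbb R$ if $\Pr(Y>m)\le\theta$ and $\Pr(Y<m)\le\theta$. If $\theta<1/2$, then $m$ is the unique median, and it is an atom of mass at least $1-2\theta$.

**Lemma 2.1.** *Let $0\le\varepsilon<1/C_d$. There are $0\le\theta<\theta'\le1/2$, depending only on $d$ and $\varepsilon$, with the following property. Let $Y\in\overline{\mathbb R}^d$ have pairwise independent entries and be balanced with probability at least $1-\varepsilon$. Suppose that*
$$\Pr(Y_j=+\infty)\le\theta'\quad\text{and}\quad\Pr(Y_j=-\infty)\le\theta'$$
*for all $j$, with at most one exception. Then each $Y_i$ is $\theta$-centered at some $m_i$, and $\sum_i m_i=0$. If $\varepsilon<(40d)^{-2}$, one can take $\theta=2\varepsilon$.*

*Proof.* Let the exceptional index be 1.

**Case $d=3$, $\varepsilon<1/4$.** Choose $\gamma>0$ with $(1-6\gamma)/4>\varepsilon$. Put $\theta=\frac12-\gamma$ and $\theta'=\frac12$. If three pairwise independent events have probabilities $(1+\mu_i)/2$, then all or none of them occur with probability
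$$\tfrac14(1+\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3).\tag{2.2}$$
When each event has probability at least $\theta$, this is at least $(1-6\gamma)/4>\varepsilon$.

Define
$$u_i=\sup\{c\in\mathbb R:\Pr(Y_i>c)>\theta\},\qquad l_i=\inf\{c\in\mathbb R:\Pr(Y_i<c)>\theta\}.$$
Since $\theta<1/2$, we have $l_i\le u_i$.

We claim that if all $u_i>-\infty$, then $\sum u_i\le0$. Otherwise choose real $c_i<u_i$ with $\sum c_i=0$ and $\Pr(Y_1=c_1)=0$. If all or none of the events $\{Y_i>c_i\}$ occur, then $Y$ is almost surely unbalanced, which contradicts (2.2). Symmetrically, if all $l_i<\infty$, then $\sum l_i\ge0$.

The hypothesis gives $u_j>-\infty$ and $l_j<\infty$ for $j=2,3$. Since $l_1\le u_1$, we may assume by symmetry that $u_1>-\infty$. Then $\sum u_i\le0$, so all $l_i\le u_i<\infty$, and hence $\sum l_i\ge0$. Therefore $l_i=u_i$ for every $i$, and these are the required $m_i$.

**Case $\varepsilon<(40d)^{-2}$.** Put $\theta=2\varepsilon$, $\theta'=1/(200d)$ and $\eta=1/64$. A vector with exactly one infinite entry is unbalanced, so $0.99\Pr(|Y_1|=\infty)\le\varepsilon$. Hence $\sum_i\Pr(|Y_i|=\infty)<\eta$. Choose finite medians $m_i$, and put
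$$U_i=Y_i-m_i,\qquad q=\sum_i\Pr(U_i\ne0).$$

Suppose $q>\eta$. By continuity we can rescale $Y$ so that $\sum_i\mathbb EZ_i^2=\eta$, where $Z_i$ is $U_i$ clipped to $[-1,1]$. Put
$$T=\sum_i(Z_i+m_i),\quad s_i=\operatorname{sgn}(U_i)\mathbf 1_{|U_i|>1},\quad R=\sum_i s_i,\quad N=\sum_i|s_i|,\quad p=\mathbb EN\le\eta.$$
Each $Z_i$ has median zero, so $(\mathbb EZ_i)^2\le\frac12\mathbb EZ_i^2$. Thus $\eta/2\le\operatorname{Var}T\le\eta$. Also $T=0$ whenever $Y$ is balanced and $N=0$, which has probability above $1/2$. It follows that $(\mathbb ET)^2\le\frac12\mathbb ET^2$ and $|\sum m_i|\le d$. Altogether,
$$\mathbb ET^2\le2\eta,\qquad|\mathbb ET|\le\tfrac18,\qquad|\mathbb EZ_i|\le\tfrac18,\qquad|T|\le2d.$$

By pairwise independence, $\mathbb E[Ts_i]=\mathbb E|s_i|+\mathbb E[T-Z_i]\,\mathbb Es_i$. Summing gives $\mathbb E[TR]\ge3p/4$. We now bound $\mathbb E[TR]$ from above on three events.

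- If $N\le1$ and $Y$ is balanced, then $T=\sum(Z_i-U_i)$, so $TR\le0$.
- The event that $N\le1$ and $Y$ is unbalanced contributes at most $2d\varepsilon$.
- On $\{N\ge2\}$ we have $R^2\le2N(N-1)$, and $\mathbb EN(N-1)\le p^2$. By Cauchy–Schwarz this event contributes at most $p/4$.

Hence $p\le4d\varepsilon$.

Next, for each $i$ we have $T^2\le\frac{25}8+2d\sum_{j\ne i}(Z_j-\mathbb EZ_j)^2$. Pairwise independence gives
$$\mathbb E[T^2|s_i|]\le\left(\tfrac{25}8+2d\eta\right)\mathbb E|s_i|\le2d\,\mathbb E|s_i|.$$
Since $T$ vanishes unless $Y$ is unbalanced or $N\ge1$,
$$\tfrac1{128}\le\mathbb ET^2\le4d^2\varepsilon+2dp\le12d^2\varepsilon<\tfrac{12}{1600},$$
a contradiction.

So $q\le\eta$. Then with positive probability $Y$ is balanced and equal to $m$, which gives $\sum m_i=0$. The event that exactly one $U_i$ is nonzero has probability at least $q-q^2$, and on it $Y$ is unbalanced. Hence $q\le2\varepsilon$. ∎

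### 2.3 For compactness: limits of networks

We will examine one sequence of networks at a continuum of scales. To avoid passing to subsequences, we fix a free ultrafilter on $\mathbb N$ and write $\lim$ for limits along it.

**Lemma 2.2.** *Assume (AC). Let $y_n$ be networks and $E_n$ Borel sets with $\sup_{E_n}|Sy_n|\to0$. Let $a=\lim\mathbf 1_{E_n}$ in the weak-star topology of $L^\infty(P)$. There are probability kernels $\nu_i(x_i,\cdot)$ on $\overline{\mathbb R}$ such that:*

1. *For every $\chi\in C(\overline{\mathbb R})$, we have $\lim\chi(y_{n,i})=\int\chi\,d\nu_i$ weak-star in $L^\infty(P_i)$.*
2. *For $P$-almost every $x$, there is a pairwise independent vector with marginals $\nu_i(x_i,\cdot)$ that is balanced with probability at least $a(x)$.*

*Proof.* Put $Y^n=(y_{n,i}(X_i))_i$. The distributions of $(X,Y^n)$ are tight on $\mathbb R^d\times\overline{\mathbb R}^d$. Let $(X,Y)$ have their limit distribution. Since the first marginal is fixed,
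$$\lim\mathbb E[\varphi(X)\chi(Y^n)]=\mathbb E[\varphi(X)\chi(Y)]$$
for all $\varphi\in L^1(P)$ and all continuous $\chi$. Let $\nu_i$ be the conditional distribution of $Y_i$ given $X_i$. This gives (1).

For bounded $\varphi$, the $(i,j)$ marginal of $\varphi P$ has a density in $L^1(P_i\otimes P_j)$, by (AC). Approximating this density by finite sums of products and applying (1), we get
$$\mathbb E[\varphi(X)\chi(Y_i)\chi'(Y_j)]=\mathbb E\Big[\varphi(X)\int\chi\,d\nu_i(X_i)\int\chi'\,d\nu_j(X_j)\Big].$$
So given $X=x$, the pair $(Y_i,Y_j)$ has distribution $\nu_i(x_i)\otimes\nu_j(x_j)$.

Finally, let $\chi\ge0$ be continuous and equal to 1 near the balanced set. By compactness, $\chi(Y^n)\ge\mathbf 1_{E_n}(X)$ for large $n$. Hence $\mathbb E[\chi(Y)\mid X]\ge a(X)$. Now let $\chi$ decrease to the indicator of the balanced set. ∎

### 2.4 For finite dimensionality: pruning the data

**Lemma 2.3.** *If $P$ is $K$-bounded, then every relation is essentially bounded and $\mathcal R(P)$ is finite-dimensional. Moreover, in $\bigoplus_iL^2(P_i)$,*
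$$\lambda:=\inf\{\mathbb E(Sg)^2:\ g\perp\mathcal R(P),\ \|g\|=1\}\in(0,d].$$

*Proof.* Given a relation $h$, choose $M$ with $\sum_jP_j(|h_j|>M)<1/K$. By (2.1), conditionally on $X_i$, there is positive probability that $|h_j(X_j)|\le M$ for all $j\ne i$. So $|h_i|\le dM$ almost everywhere.

Thus $\mathcal R(P)$ is the kernel of $S:\bigoplus L^2(P_i)\to L^2(P)$. We have $\|S\|^2\le d$, and $S^*S-I$ is Hilbert–Schmidt, with kernels $k_{ij}$. The remaining claims follow from the spectral theorem. ∎

Under (AC) we can reach this situation by discarding a little data. For a Borel set $D$ put $\omega_i^D(x_i)=P(D\mid X_i=x_i)$. Call $D$ a *core* if $P(D)>0$ and, for some $M,\tau>0$:

- all $k_{ij}(x_i,x_j)\le M$ on $D$;
- each $\omega_i^D$ takes values in $\{0\}\cup[\tau,1]$ almost everywhere.

Then $P(\cdot\mid D)$ is $M/\tau^2$-bounded. A finite union of cores is a core.

**Lemma 2.4.** *Assume (AC), and let Borel sets $G_j$ increase to $G$, with $P(G)>0$. There are cores $D_1\subset D_2\subset\cdots$, each contained in some $G_j$, with $P(G\setminus D_k)\to0$. Put*
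$$P^k=P(\cdot\mid D_k),\qquad\Omega_i^k=\{\omega_i^{D_k}>0\}.$$
*For each $k$ there is $l\ge k$ such that every relation of $P^l$ agrees, almost everywhere on the sets $\Omega_i^k$, with a relation of $P(\cdot\mid G)$.*

*Proof.* Start from the part of $G_j$ on which all pair densities are at most $M$. Cycle through the indices $i$ infinitely often. At each step delete the points with $0<\omega_i(x_i)<\tau$, where $\omega_i$ refers to the current set. Each value of $x_i$ is deleted at most once, so the total loss is at most $d\tau$. What remains is a core if it has positive probability. Let $j,M\to\infty$ and $\tau\to0$, and take finite unions.

By Lemma 2.3, the images of the restriction maps $\mathcal R(P^l)\to\mathcal R(P^k)$ form a decreasing sequence of finite-dimensional spaces. They stabilize at some $V_k$, and the restriction $V_{k+1}\to V_k$ is onto. So any element of $V_k$ lifts successively to $V_{k+1},V_{k+2},\dots$. The lifts glue to a relation of $P(\cdot\mid G)$. ∎

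## 3 High scores certify laws

### 3.1 Bounded pair densities

The next proposition is the central step. The error rate it tolerates depends neither on $K$ nor on the spectral gap $\lambda$, which is why pruning will cost us nothing.

**Proposition 3.1.** *Let $P$ be $K$-bounded, and let $\varepsilon,\theta,\theta'$ be as in Lemma 2.1. Let $g_n$ be networks and $E_n$ Borel sets with*
$$\sup_{E_n}|Sg_n|\to0,\qquad \lim\mathbf 1_{E_n}\ge1-\varepsilon\quad\text{almost everywhere},$$
*the second limit being weak-star. Then there are relations $h_n$ such that the limit kernels of $w_n=g_n-h_n$ satisfy $\nu_i(x_i,\{0\})\ge1-2\theta$ almost everywhere.*

*Proof.* **Step 1: Fit a relation by least absolute deviations.** On $\mathcal R(P)$ consider the finite convex function
$$L_n(h)=\sum_i\mathbb E\big(|g_{n,i}-h_i|-|g_{n,i}|\big).$$
For $h\ne0$, we have $L_n(th)/t\to\sum\mathbb E|h_i|>0$ as $t\to\infty$. The space is finite-dimensional, so $L_n$ has a minimizer $h_n$. The one-sided derivative at $h_n$ in any direction $r\in\mathcal R(P)$ is nonnegative, which says
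$$\sum_i\mathbb E\big[|r_i|\,\mathbf 1\{r_iw_{n,i}>0\}\big]\le\tfrac12\sum_i\mathbb E|r_i|.\tag{3.1}$$
This condition is unchanged when $w_n$ is rescaled.

**Step 2: Parametrize all scales.** The function $\Psi_n(t)=\sum_i\mathbb E\min(1,|w_{n,i}|/t)$ is continuous and decreases to zero. For $s\in(0,1]$ let $t_n(s)$ be the least $t\ge1$ with $\Psi_n(t)=s\Psi_n(1)$.

After removing null sets from the $E_n$, Lemma 2.2 applies to $w_n/t_n(s)$ and gives kernels $\nu_i^s$. Define
$$p_{i,\pm}^s(x_i)=\int\min\big(1,(\pm y)_+\big)\,\nu_i^s(x_i,dy),\qquad\Delta(s)=\sum_{i,\pm}\mathbb E\,(p_{i,\pm}^s-\theta)_+.$$
The $p^s_{i,\pm}$ are nondecreasing in $s$, and $\sum_{i,\pm}\mathbb Ep_{i,\pm}^s=s\lim\Psi_n(1)$. So $\Delta$ is $d$-Lipschitz and $\Delta(s)\le ds$.

**Step 3: A gap.** We claim that if $\Delta(s)<(\theta'-\theta)/K$, then almost every $\nu_i^s(x_i)$ is $\theta$-centered at 0. In particular $\Delta(s)=0$.

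Let $B_j=\{\max_\pm p_{j,\pm}^s>\theta'\}$. Markov's inequality gives $\sum_jP_j(B_j)<1/K$. Fix $i$. By (2.1), conditionally on $X_i$, there is positive probability that $X_j\notin B_j$ for all $j\ne i$. On this event, Lemma 2.1 applies to the vector from Lemma 2.2, with exceptional index $i$. Hence, for almost every $x_i$, the measure $\nu_i^s(x_i)$ is $\theta$-centered at its median $m_i(x_i)\in\mathbb R$.

This holds for every $i$, and $\theta<\theta'$. So Lemma 2.1 now applies at almost every $x$, and gives $\sum m_i(x_i)=0$. Thus $m$ is a relation.

Take $r=m$ in (3.1). Where $m_i(x_i)\ne0$, the open set $\{y:m_i(x_i)y>0\}$ has $\nu_i^s(x_i)$-mass at least $1-\theta$. Approximate the indicators of the two open half-lines from below by continuous functions and pass to the limit. This gives
$$(1-\theta)\sum_i\mathbb E|m_i|\le\tfrac12\sum_i\mathbb E|m_i|.$$
Since $\theta<1/2$, we get $m=0$, which proves the claim.

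**Step 4: Continuity.** The continuous function $\Delta$ tends to 0 as $s\to0$, and it avoids the interval $(0,(\theta'-\theta)/K)$. So $\Delta(1)=0$. Since $t_n(1)=1$, Step 3 at $s=1$ gives the proposition. ∎

### 3.2 The threshold theorem

**Theorem 3.2.** *Every distribution $P$ satisfying (AC) has a law with coverage at least*
$$1-C_d\,\big(1-A(P)\big).$$
*For three features this is $4A(P)-3$. For any $d$, the loss has infimum zero if and only if some law holds almost surely.*

*Proof.* Take networks with $\alpha(g_n)\to A=A(P)$ and $\beta(g_n)\to0$. Then $|Sg_n|\to\infty$ in $Q$-probability. Choose $M_n\to\infty$ so slowly that $Q(|Sg_n|\le M_n^3)\to0$, and let $E_n=\{|Sg_n|\le M_n\}$. After dividing $g_n$ by $M_n^2$, we have
$$\sup_{E_n}|Sg_n|\to0,\qquad\liminf P(E_n)\ge A,\qquad|Sg_n|\to\infty\ \text{ in $Q$-probability}.$$

Let $a=\lim\mathbf 1_{E_n}$ and $G=\{a>1-1/C_d\}$. Since $\mathbb Ea\ge A$, Markov's inequality gives $P(G)\ge1-C_d(1-A)$. We construct a law that holds almost surely on $G$. If $P(G)=0$, constants with nonzero sum will do. Otherwise apply Lemma 2.4 to $G_j=\{a\ge1-\varepsilon_j\}$, where the $\varepsilon_j$ increase strictly to $1/C_d$.

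**The relations of a core reject shuffled data.** Fix $l$ and let $Q^l$ be the product of the marginals of $P^l$. It is equivalent to the restriction of $Q$ to $\prod_i\Omega_i^l$. Let $Z$ be the common zero set of the functions $Sr$, as $r$ runs through a basis of $\mathcal R(P^l)$.

Apply Proposition 3.1 to $P^l$. Then $Sg_n=Sw_n$ holds $Q^l$-almost everywhere on $Z$. With $\chi(y)=(1-|y|)_+$, it follows that
$$0=\lim Q^l(|Sg_n|\le d)\ge\lim\int_Z\prod_i\chi(w_{n,i}(x_i))\,dQ^l\ge(1-2\theta)^d\,Q^l(Z).$$
For the last step, approximate $\mathbf 1_Z$ in $L^1(Q^l)$ by sums of products and use Lemma 2.2(1). Hence $Q^l(Z)=0$.

**One law suffices.** By the extension statement in Lemma 2.4, we now have countably many relations $r$ of $P(\cdot\mid G)$ such that the functions $Sr$ have a $Q$-null set of common zeros in $\prod_i\Omega_i$, where $\Omega_i=\bigcup_k\Omega_i^k$. For each $i$, add the relation of $P(\cdot\mid G)$ whose only nonzero component is the indicator of $\mathbb R\setminus\Omega_i$, in position $i$. The resulting family $r^1,r^2,\dots$ has a $Q$-null set of common zeros in $\mathbb R^d$.

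By Borel–Cantelli, choose $c_j>0$ so that $\sum_jc_j|r_i^j|<\infty$ holds $P_i$-almost everywhere for all $i$. Let
$$h=\sum_jc_j\zeta_jr^j,$$
with $\zeta_j$ independent and uniform on $[0,1]$. Then $Sh=0$ almost surely on $G$. For $Q$-almost every $x$, the random number $Sh(x)$ has no atoms. By Fubini, $Q(Sh=0)=0$ for almost every $\zeta$. ∎

The theorem also applies to any subset of the features. So if the networks have been pruned to three inputs, the threshold is $3/4$, and the law involves only those inputs.

### 3.3 The activations display the relation

A user also needs to know that the plotted activations are close to an exact relation. We measure this by
$$\delta(g)=\inf_{h\in\mathcal R(P)}\ \sum_i\mathbb E\min\big(1,(g_i-h_i)^2\big).$$
The unit here is the width of the Gaussian, however large $g$ is.

**Theorem 3.3.** *(a) Under (AC), $\alpha(g_n)\to1$ implies $\delta(g_n)\to0$.*

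*(b) If $P$ is $K$-bounded, then every network satisfies*
$$\delta(g)\le700\,Kd^5\lambda^{-1}\big(1-\alpha(g)\big).$$

*Proof.* (a) Here $Sg_n\to0$ in $P$-probability. So there are sets $E_n$ with $P(E_n)\to1$ and $\sup_{E_n}|Sg_n|\to0$. Apply Lemma 2.4 with $G_j=\mathbb R^d$. Fix $k$ and take the corresponding $l$.

Proposition 3.1 for $P^l$, with $\varepsilon=\theta=0$, gives relations $h_n$ of $P^l$ such that $g_{n,i}-h_{n,i}\to0$ in probability on $\Omega_i^l$, along the ultrafilter. On the sets $\Omega_i^k$ they agree with relations of $P$. Hence
$$\lim\delta(g_n)\le\sum_iP_i(\mathbb R\setminus\Omega_i^k).$$
The right side tends to zero as $k\to\infty$. The ultrafilter was arbitrary, so $\delta(g_n)\to0$.

(b) Put $e(g)=\mathbb E\min(1,(Sg)^2)$, so that $e(g)\le2.55\,(1-\alpha(g))$. Put $\eta=1/(16Kd^2)$.

Suppose first that $\delta(g)\le\eta$. After subtracting a relation, we may assume $\sum\mathbb E\min(1,g_i^2)\le2\eta$. By (2.1), given $X_i$, with probability at least $1/2$ all other $|g_j|$ are at most $1/(2d)$. If also $|g_i|>1$, then $|Sg|>1/2$. These events are disjoint for different $i$, so
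$$p:=\sum_iP_i(|g_i|>1)\le8e(g).$$
The truncation $b_i=g_i\mathbf 1_{|g_i|\le1}$ satisfies $\mathbb E(Sb)^2\le d^2(e(g)+p)$. Projecting $b$ onto $\mathcal R(P)$ gives
$$\delta(g)\le p+9d^2e(g)/\lambda\le17d^2e(g)/\lambda.\tag{3.2}$$

Now suppose $\delta(g)>\eta$. For $0<s\le t$ we have $\delta(sg)\le\delta(tg)\le(t/s)^2\delta(sg)$, and $\delta(tg)\to0$ as $t\to0$. So $\delta(tg)=\eta$ for some $t<1$. By (3.2),
$$e(g)\ge e(tg)\ge\lambda\eta/(17d^2).$$
Since $\delta(g)\le d$, we get $\delta(g)\le272Kd^5e(g)/\lambda$ in both cases. ∎

**Corollary 3.4.** *Under (AC), the space of additive functions $Sg$ is closed under convergence in $P$-probability.*

*Proof.* Let $Sg_n\to F$ in probability. By Theorem 3.3(a), some subsequence satisfies $\delta(g_{n_{k+1}}-g_{n_k})<8^{-k}$. Subtracting relations from these differences gives networks $u_k$ with $P_i(|u_{k,i}|>2^{-k})\le2^{-k}$. So $\sum_ku_k$ converges almost everywhere, and $F=S(g_{n_1}+\sum_ku_k)$. ∎

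**Application to Schrödinger potentials.** Let $P^*$ minimize the relative entropy to $P$ among distributions with $d$ prescribed marginals, and suppose the minimum is finite. Csiszár [10, Theorem 3.1] shows that $\log(dP^*/dP)$ is an $L^1(P^*)$ limit of additive functions. Condition (AC) passes from $P$ to any $P^*\ll P$. So Corollary 3.4 gives $dP^*/dP=\prod_ie^{g_i(x_i)}$, $P^*$-almost surely. The reference $P$ may be concentrated on a surface, for instance by conservation laws.

## 4 Lower scores can be hallucinated

We first construct pairwise independent variables whose sum usually vanishes. We then hide ever sharper noisy copies of them in the digits of the features.

### 4.1 Seeds

An *$\varepsilon$-seed* is a real random vector $Y$ with pairwise independent entries such that $\Pr(\sum Y_i=0)\ge1-\varepsilon$, while mutually independent copies of the $Y_i$ almost never sum to zero.

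**Lemma 4.1.** *There is an absolute constant $C$ such that each $d\ge3$ admits an $\varepsilon_d$-seed with $\varepsilon_d\le C/d^2$. One can take $\varepsilon_3=1/4$.*

*Proof.* For $d=3$, take $Y_1,Y_2$ independent and uniform on $[-\frac12,\frac12)$. Take $Y_3\equiv-Y_1-Y_2\pmod1$ in the same interval.

For general $d$, fix a large absolute constant $c\in\frac12+\mathbb N$ with $c>15$. We may assume $d\ge2c$, since independent uniform variables form a 1-seed.

**A vector with constant sum.** For $n\in\{5,10,15\}$, let $H_n$ be the uniform distribution on
$$\{z\in[0,1)^n:\ \textstyle\sum z_i\equiv\frac12\pmod1\}.$$
Any four of its coordinates are independent. Put $\phi_i=z_i-\frac12$, and draw $(n,z)$ from the measure
$$\Big(p_n+b_n\sum_i\phi_i+e_n\sum_{i<j}\phi_i\phi_j\Big)H_n.\tag{4.1}$$
The coefficients will be chosen below, subject to
$$\sum p_n=1,\qquad\sum np_n=10,\qquad\sum nb_n=0.\tag{4.2}$$
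Form a list of length $d$ from $z_1,\dots,z_n$, then $c-\sum z_i$ ones, and then zeros. Let $W$ be this list in uniformly random order.

Then $\sum W_i=c$. By (4.2), each $W_i$ has distribution
$$\mu=\tfrac1d\big(10\,\mathrm{Leb}_{(0,1)}+(c-5)\delta_1+(d-c-5)\delta_0\big).$$
Its mean is $m=c/d$, and $v:=(d-1)\operatorname{Var}\mu=\frac{d-1}d\big(c-\frac53-\frac{c^2}d\big)\ge c/4$.

**Choosing the coefficients.** We want $(W_1,W_2)$ to have distribution
$$\Pi=\Big(1-\frac{(y-m)(y'-m)}v\Big)\,\mu\otimes\mu.$$
On $(0,1)^2$, with $\phi=y-\frac12$ and $\phi'=y'-\frac12$, the density of $(W_1,W_2)$ is
$$\frac1{d(d-1)}\sum_nn(n-1)\big(p_n+b_n(\phi+\phi')+e_n\phi\phi'\big).$$
Matching it with $\Pi$ prescribes the sums $\sum n(n-1)p_n$, $\sum n(n-1)b_n$ and $\sum n(n-1)e_n$. The prescribed values are $100+O(1/c)$, $O(1/c)$ and $O(1/c)$, uniformly in $d\ge2c$.

The functions $1$, $n$ and $n(n-1)$ are linearly independent on $\{5,10,15\}$. So these equations and (4.2) have a solution with
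$$(p_5,p_{10},p_{15})=(\tfrac15,\tfrac35,\tfrac15)+O(1/c),\qquad b_n,e_n=O(1/c).$$
For large $c$, (4.1) is therefore a probability measure.

Let $\Lambda$ be the difference between $\Pi$ and the distribution of $(W_1,W_2)$. Both measures are symmetric, have marginal $\mu$, and satisfy $(d-1)\mathbb E[y'\mid y]=c-y$. So for each Borel set $B$, the measure $\Lambda(B\times\cdot)$ has zero mass and zero first moment. For $B\subset(0,1)$ it is supported on $\{0,1\}$, and hence vanishes. By symmetry, $\Lambda$ is supported on $\{0,1\}^2$. The same argument then gives $\Lambda=0$.

**Cancelling the correlation.** Let $\rho=(y/m)\mu$ and $\varepsilon=m^2/v\le4c/d^2$. Then $\Pi=\mu^{\otimes2}-\varepsilon(\rho-\mu)^{\otimes2}$. With probability $\varepsilon$, replace $W$ by $d$ independent samples from $\rho$. The pair distribution becomes
$$(1-\varepsilon)\Pi+\varepsilon\rho^{\otimes2}=\big((1-\varepsilon)\mu+\varepsilon\rho\big)^{\otimes2}.$$
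So the entries are now pairwise independent, and they sum to $c$ with probability at least $1-\varepsilon$. A sum of mutually independent copies has atoms only at integers, and $c$ is not an integer. Subtracting $c$ from the first entry gives the seed. ∎

### 4.2 Data with a high score and no law

**Theorem 4.2.** *For every $d\ge3$ and $\pi\in[0,1]$, there is a distribution satisfying (AC) on which every law has coverage at most $\pi$, and yet*
$$1-A(P)\le\varepsilon_d(1-\pi).$$
*For $\pi=0$ the features can be uniform on $[0,1]$ and pairwise independent. Hence, in Theorem 3.2, the constant $C_3=4$ and the order $C_d\asymp d^2$ are optimal.*

*Proof.* **The case $\pi=0$.** Take independent copies $Y^{(1)},Y^{(2)},\dots$ of an $\varepsilon_d$-seed, and independent standard Gaussians $Z_{i,n}$. Put
$$X_{i,n}=Y_i^{(n)}+n^{-2}Z_{i,n},\qquad X_i=(X_{i,n})_{n\ge1}.$$
The $X_i$ are pairwise independent and have no atoms. By the isomorphism theorem for standard probability spaces, each can be encoded as a uniform number in $[0,1]$. The networks $g_{n,i}(X_i)=nX_{i,n}$ satisfy $\liminf\alpha(g_n)\ge1-\varepsilon_d$ and $\beta(g_n)\to0$.

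Now let $h$ be any network with $P(Sh=0)>0$. Let $\xi_i$ consist of the first $N$ coordinates of $X_i$, and let $\xi=(\xi_1,\dots,\xi_d)$. By Lévy's zero–one law, for large $N$ the set
$$B=\{\xi:\ P(Sh\ne0\mid\xi)<(40d)^{-2}\}$$
has positive $P$-probability. Here we define the conditional probability for every $\xi$, by integrating over the remaining coordinates.

Given $\xi$, the variables $h_i(X_i)$ are pairwise independent under $P$ and mutually independent under $Q$, with the same marginals. For $\xi\in B$, Lemma 2.1 says that they have atoms summing to zero. So $Q(Sh=0\mid\xi)>0$ on $B$.

Because of the Gaussian noise, $\xi$ has an everywhere positive Lebesgue density under both $P$ and $Q$. Hence $B$ has positive $Q$-probability, and $Q(Sh=0)>0$. So $h$ is not a law.

**General $\pi$.** Call the distribution just built $P'$. Let $P''$ have $d-1$ independent uniform features and their sum as the last feature, translated so that all ranges avoid $[0,1]$. It satisfies (AC) and has a law of coverage one. Put $P=\pi P''+(1-\pi)P'$.

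If $\pi<1$, a law of $P$ is also a law of $P'$, so its coverage is at most $\pi$. For the score, use the networks for $P'$ and $P''$ on their respective ranges, and add the constants $M_n(1,\dots,1,1-d)$ on the range of $P'$. These constants sum to zero, but no nonempty proper subset of them does. If $M_n$ grows fast enough, shuffled samples that mix the two ranges are rejected. Thus $A(P)\ge\pi+(1-\pi)(1-\varepsilon_d)$. ∎

### 4.3 Without pair densities, even zero loss can mislead

Let $X_1=\cos T$ and $X_2=\cos(T+\vartheta)$, with $T$ uniform on the circle and $\vartheta$ an irrational fraction of a full turn. Let $X_3$ be independent of $T$. The first two features lie on a tilted ellipse.

Choose positive integers $q$ for which the distance $\eta_q$ from $q\vartheta$ to a whole number of turns tends to zero. Use the Chebyshev polynomials $\mathsf T_q$ to set
$$Sg=\eta_q^{-1/2}\big(\mathsf T_q(x_1)-\mathsf T_q(x_2)\big).$$
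On the data, $|Sg|\le\eta_q^{1/2}$. Under $Q$ the bracket has a fixed distribution without atoms. So the loss tends to zero.

In any relation, however, $h_3$ is constant by independence. Then $h_1(\cos T)$ is invariant under both $T\mapsto-T$ and $T\mapsto-T-2\vartheta$. These reflections compose to an irrational rotation, so all $h_i$ are constant. No law holds almost surely.

## 5 Related works

**Additive relations in data.** The contrastive method is due to Liu et al. [1], who tested it experimentally. Identifiability theorems for KANs, such as [16], start from an exactly known input–output map. In statistics, alternating conditional expectations [2] and additive principal components [3] find additive relations by least squares. The spectral part of Lemma 2.3 comes from that theory. It does not control unbounded activations under a bounded loss, nor the rejection of a fixed fraction of the data.

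**Linearity testing and carries.** Blum, Luby and Rubinfeld [4] decode a homomorphism by majority vote. Ben-Or et al. [5] identify the sharp acceptance threshold $7/9$ for finite groups. Our medians play the role of that vote, with no group available to generate the votes. The three-feature seed is the familiar fact that balanced digits produce a carry about a quarter of the time; see [6, 7] for optimality among digit systems.

**Closedness of sum spaces.** Rüschendorf and Thomsen [8, 9] proved closedness theorems, and deduced the existence of Schrödinger potentials, when the joint distribution is dominated by a product measure. In that setting $A(P)=0$, so it excludes the data for which the unsupervised mode was designed. Corollary 3.4 asks for domination of pairs only. The passage from closedness to potentials follows [8, 10].

**Stability of functional equations.** Hartnick and Ott [14] prove Hyers–Ulam stability of the dilogarithm's five-term equation. Christ [11, 12] proves sublevel set bounds for three analytic features on a surface. His bounds reach far lower acceptance rates than ours, and Theorem 4.2 shows that such results need more than pair densities. The kernels in Lemma 2.2 are Young measures. Their pairwise independence is an elementary form of compensated compactness [17], whose trilinear version was studied by Joly, Métivier and Rauch [13]. The two reflections in Section 4.3 go back to John's work on the wave equation [15].

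## 6 Discussion

**Mathematical aspects.** The optimal constant is determined here only for three features. For $d\ge4$ we have its order, and the factor 1600 has not been optimized. The laws we obtain are Borel, since no smoothness is assumed of the data. Deeper unsupervised KANs are not covered.

**Algorithmic aspects.** Our results concern population acceptance rates, which can be estimated on held-out data. They do not say that training finds a good network. The score is also a limit. How small $\beta$ must be depends on $P$, necessarily so, because a law blurred by very small noise looks exact at any fixed resolution. Theorem 3.3(b) applies to a single network and is independent of the grid size.

**Final takeaway: when is a discovered law believable?** Prune to a few features, check that no two of them are singularly dependent, and refine the grid until shuffled data are almost never accepted. If three features remain and the acceptance rate on real data stays bounded away from 75% from above, an exact law exists. At 75% or below, the score alone proves nothing.
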